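\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\def\R{{\mathbb R}}
\def\Ex{{\mathbb E}}
\def\e{\epsilon}
\def\alh{\hat{\alpha}}
\def\betah{\hat{\beta}}
\def\phih{\hat{\phi}}
\def\halmos{\hfill\mbox{$\blacksquare$}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Mixing Coefficients from Percentile Bins: \\
A Short Proof of Consistency \\ Under Sharp Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof that percentile binning yields strongly
consistent estimates of the alpha-, beta- and phi-mixing coefficients between
two real random variables. Ahsen and Vidyasagar stated this result, under
density assumptions, for $l$ samples and $k_l$ bins per axis with
$k_l \to \infty$ and $k_l/l \to 0$. We prove their statement for the
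alpha-mixing coefficient. For the other two coefficients we show that it is
false as written, and we prove it under the condition $k_l^2/l \to 0$.
Neither growth condition can be weakened, and no density is needed.
One argument covers all three coefficients. Its main tool is a binomial
tail bound, applied on a nonrandom grid.
\end{abstract}

\section{Introduction}

A mixing coefficient measures how far two random variables are from being
independent. In applications the joint distribution is seldom known, so the
coefficient has to be estimated from data. A natural procedure is to sort
$l$ independent samples into $k_l$ equally populated bins along each axis,
and to compute the coefficient of the resulting table.

Ahsen and Vidyasagar \cite{AV} study how to compute the $\alpha$-, $\beta$-
and $\phi$-mixing coefficients of such a table. Their paper culminates in a
consistency theorem \cite[Theorems 11 and 12]{AV}, which is our
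subject.\footnote{Statements and theorem numbers refer to the arXiv version
of \cite{AV}.} It asserts that all three estimates converge almost surely to
the true values if $k_l \to \infty$ and $k_l/l \to 0$. The joint distribution
is assumed to have a density with respect to the product of its marginals,
and for $\alpha$ and $\phi$ this density is assumed to be bounded.

Our contributions are as follows:
\begin{enumerate}
\item The assertion about $\alpha$ is proved in full, without any density
assumption.
\item The assertions about $\beta$ and $\phi$ are shown to be false as
stated. For independent variables, consistency forces $k_l^2/l \to 0$.
\item The estimates of $\beta$ and $\phi$ are proved to be consistent whenever
$k_l \to \infty$ and $k_l^2/l \to 0$, again without any density assumption.
Thus each assertion of \cite{AV} is obtained for every sequence $\{k_l\}$
for which it is true.
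\end{enumerate}

The difficulty is that the bins depend on the data. The argument in \cite{AV}
addresses this through the results on converging partitions in \cite{WKV}
and the growth-function condition of Lugosi and Nobel \cite{LN}. The latter
rests on the Vapnik--Chervonenkis inequality. That route can be repaired for
$\beta$, because \cite{LN} also requires the number of cells, here $k_l^2$,
to be $o(l)$. However, it controls absolute errors, whereas $\phi$ needs
errors that are small relative to the mass of a single bin. Another route is
to use the rate of convergence of the empirical copula. This is done in
\cite{ST} for conditional distribution functions, under a continuity
assumption and with $k_l = \lfloor l^s \rfloor$, $s < 1/2$.

We need none of these tools. Each coefficient is the largest amount, suitably
normalized, by which the joint measure of a set {\it falls short\/} of its
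product measure. Trimming a set reduces this shortfall by at most the product
measure of the part removed, however singular the joint measure may be.
So we trim the random bins to a nonrandom grid that is a constant factor
finer, and apply a union bound on that grid.

The ingredients have a long history. Approximating sets by members of a fixed
finite family is the idea of bracketing, which goes back to Blum \cite{Blum}.
Union bounds over all unions of cells are standard for histograms; see
\cite{LN}, and see \cite{GG} for the $\beta$-type statistic on nonrandom
partitions. Khaleghi and Lugosi \cite{KL} and Yao \cite{Yao} estimate mixing
coefficients of a stationary process, or their sums, using nonrandom dyadic
partitions. Our lower bound, by fixed test sets, is the same standard argument
as in \cite{Yao}. What we add is the one-sided trimming step and the sharp
conditions that it yields. We have not found these in the literature.

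\section{Definitions of Mixing Coefficients and Their Estimates}

Let $X,Y$ be real random variables with joint distribution $\theta$ and
marginals $\mu,\nu$. Define the signed measure
\[
D := \mu \times \nu - \theta .
\]

\begin{definition}
With $S,T \subseteq \R$ and $E \subseteq \R^2$ ranging over Borel sets, the
coefficients $\alpha = \alpha(X,Y)$, $\beta = \beta(X,Y)$ and
$\phi = \phi(X|Y)$ are
\begin{equation}\label{eq:def}
\alpha := \sup_{S,T} D(S \times T), \qquad
\beta := \sup_E D(E), \qquad
\phi := \sup_{S,T :\, \nu(T) > 0} \frac{D(S \times T)}{\nu(T)} .
\end{equation}
\end{definition}

The customary definitions have $|D(\cdot)|$ in place of $D(\cdot)$. They give
the same values, because $D(S^c \times T) = -D(S \times T)$ and
$D(E^c) = -D(E)$.

Let $(x_1,y_1), (x_2,y_2), \ldots$ be independent samples from $\theta$. Write
$\theta_l$ for the empirical measure of the first $l$ samples, write
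$\mu_l,\nu_l$ for its marginals, and put
$D_l := \mu_l \times \nu_l - \theta_l$.
Let $k = k_l \leq l$ be a nonrandom positive integer. Partition each axis
into $k$ intervals, called {\bf bins}, each holding $\lfloor l/k \rfloor$ or
$\lfloor l/k \rfloor + 1$ samples, in any prescribed order. Then
\begin{equation}\label{eq:mass}
\frac{1}{2k} \leq \mu_l(I) \leq \frac{2}{k}, \qquad
\frac{1}{2k} \leq \nu_l(J) \leq \frac{2}{k}
\end{equation}
for every $X$-bin $I$ and $Y$-bin $J$. The products $I \times J$ are called
{\bf cells}.

\begin{definition}
The estimates $\alh_l, \betah_l, \phih_l$ are given by (\ref{eq:def}) with
$D_l,\nu_l$ in place of $D,\nu$, where $S$ ranges over unions of $X$-bins,
$T$ over unions of $Y$-bins, and $E$ over unions of cells.
\end{definition}

These are the mixing coefficients of the $k \times k$ table of frequencies,
as in \cite{AV}. If a marginal has an atom and $k_l \to \infty$, then almost
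surely the bins do not exist for large $l$, because too many samples are tied.
The procedure therefore presupposes continuous marginal distribution functions
$F,G$. We assume this until Section \ref{ssec:ties}, where ties are treated.

The variables $F(X)$ and $G(Y)$ are uniform, and almost surely they determine
$X$ and $Y$ respectively and preserve the ranks of the samples. Passing to
them changes neither the coefficients nor the table. Hence we may take $\mu$
and $\nu$ to be the uniform distribution on $(0,1]$, and we do so.

\section{Inconsistency of the Estimates When There Are Too Many Bins}

This section identifies the conditions that any consistency theorem must
impose. It is not used in the proof of consistency.

\begin{theorem}\label{thm:neg}
The estimates satisfy
\begin{equation}\label{eq:neg1}
\phih_l \geq \betah_l \geq 1 - \frac{4l}{k^2}, \qquad
\alh_l \geq \frac{k}{4l} - \frac{1}{k} .
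\end{equation}
If $X,Y$ are independent and $k \geq 8$, then also
\begin{equation}\label{eq:neg2}
\Ex\, \betah_l \geq \exp(-16\, l/k^2) .
\end{equation}
\end{theorem}

{\bf Proof:}
Denote the bins by $I_1,\ldots,I_k$ and $J_1,\ldots,J_k$. A union of cells has
the form $E = \bigcup_j S_j \times J_j$, so
$D_l(E) \leq \sum_j \phih_l\, \nu_l(J_j) = \phih_l$. Thus
$\betah_l \leq \phih_l$. Taking $E$ to be the union $E_0$ of the cells that
contain no sample gives
\begin{equation}\label{eq:empty}
\betah_l \geq (\mu_l \times \nu_l)(E_0) .
\end{equation}
At most $l$ cells are occupied, and each has product mass at most $4/k^2$.
Hence $\betah_l \geq 1 - 4l/k^2$.

Next, put $d_{ij} := D_l(I_i \times J_j)$, so that $\sum_j d_{ij} = 0$. For each
$i$ choose $j(i)$ such that $I_i \times J_{j(i)}$ is occupied. Then
$-d_{i,j(i)} \geq 1/l - 4/k^2$. Form $T$ by including each $Y$-bin independently
with probability $1/2$, and let $S$ be the union of those $I_i$ for which
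$J_{j(i)}$ was left out. The average of $D_l(S \times T)$ over these choices is
\[
\frac14 \sum_i \sum_{j \neq j(i)} d_{ij} = -\frac14 \sum_i d_{i,j(i)}
\geq \frac{k}{4l} - \frac1k ,
\]
which completes the proof of (\ref{eq:neg1}).

Finally, if $X,Y$ are independent, then the $X$-ranks and $Y$-ranks are matched
by a uniformly random permutation. For $k \geq 8$, a cell whose two bins hold
$s,t \leq 2l/k$ samples is therefore empty with probability
\[
\prod_{r=0}^{t-1} \left( 1 - \frac{s}{l-r} \right)
\geq \left( 1 - \frac4k \right)^{2l/k} \geq \exp(-16\, l/k^2) .
\]
Here we used $l - r \geq l/2$, and $1-u \geq e^{-2u}$ for $u \in [0,1/2]$.
The product masses of the cells are nonrandom and sum to one, so taking
expectations in (\ref{eq:empty}) gives (\ref{eq:neg2}).
\halmos

\begin{corollary}\label{cor:neg}
Suppose $X,Y$ are independent and $k_l \to \infty$. If $\alh_l \to \alpha$ in
probability, then $k_l/l \to 0$. If $\betah_l \to \beta$ or $\phih_l \to \phi$
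in probability, then $k_l^2/l \to 0$.
\end{corollary}

{\bf Proof:}
All three true values are zero. The first claim follows from (\ref{eq:neg1}).
In the second, $0 \leq \betah_l \leq \phih_l \leq 1$ gives
$\Ex\,\betah_l \to 0$, and (\ref{eq:neg2}) applies.
\halmos

For example, take $X,Y$ independent and uniform, and
$k_l = \lceil l^{2/3} \rceil$. All the hypotheses of
\cite[Theorems 11 and 12]{AV} hold, with density identically one. Yet
$\betah_l$ and $\phih_l$ tend to one by (\ref{eq:neg1}), while
$\beta = \phi = 0$.

\section{Consistency of the Estimates}

The necessary conditions just found are sufficient for every joint
distribution.

\begin{theorem}\label{thm:main}
Let $\theta$ be any distribution on $\R^2$ with continuous marginals, and
suppose $k_l \to \infty$.
\begin{enumerate}
\item[(a)] If $k_l/l \to 0$, then $\alh_l \to \alpha$ almost surely.
\item[(b)] If $k_l^2/l \to 0$, then $\betah_l \to \beta$ and
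$\phih_l \to \phi$ almost surely.
\end{enumerate}
\end{theorem}

\subsection{An Estimate on a Nonrandom Grid}

Fix an integer $M \geq 2$, and put $\e := 1/M$ and $N := Mk$. Call the $N$
intervals $((i-1)/N, i/N]$ {\bf grid intervals}, and call any union of them a
{\bf grid set}. To treat both parts of the theorem together, define
\[
w(T) := 1 \mbox{ in case (a)}, \qquad w(T) := \nu(T) \mbox{ in case (b)} .
\]

\begin{lemma}\label{lem:grid}
Almost surely, for all sufficiently large $l$, all grid sets $S,T$ satisfy
\begin{equation}\label{eq:marg}
|\mu_l(S) - \mu(S)| \leq \e, \qquad |\nu_l(T) - \nu(T)| \leq \e\, w(T),
\end{equation}
\begin{equation}\label{eq:grid}
D_l(S \times T) \leq D(S \times T) + 3 \e\, w(T) .
\end{equation}
\end{lemma}

{\bf Proof:}
Bernstein's inequality \cite[Ch.\ 2]{BLM} says that a binomial variable $Z$
with parameters $l,p$ satisfies
\[
\Pr\{ |Z/l - p| > t \} \leq 2 \exp\left( - \frac{l t^2}{2p + 2t/3} \right),
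\qquad t > 0 .
\]
For nonempty $T$, take $p = \theta(S \times T) \leq w(T)$ and $t = \e\, w(T)$.
It follows that
\begin{equation}\label{eq:joint}
|\theta_l(S \times T) - \theta(S \times T)| \leq \e\, w(T)
\end{equation}
fails with probability at most $2\exp(-\e^2 l\, w(T)/3)$. There are $4^N$ pairs
of grid sets, and $\nu(T) \geq 1/N$ for nonempty $T$. So the probability that
(\ref{eq:joint}) fails for some pair is at most
\[
2 \cdot 4^N e^{-\e^2 l/3} \mbox{ in case (a)}, \qquad
2 \cdot 4^N e^{-\e^2 l/(3N)} \mbox{ in case (b)} .
\]
We have $N = o(l)$ in case (a) and $N = o(\sqrt{l})$ in case (b). In either case
the bound is eventually less than $e^{-\sqrt{l}}$, which is summable. By the
Borel--Cantelli lemma, almost surely (\ref{eq:joint}) holds for all pairs once
$l$ is large.

Taking $T$ or $S$ to be $(0,1]$ gives (\ref{eq:marg}). Consequently
\[
\mu_l(S)\nu_l(T) - \mu(S)\nu(T)
= [\mu_l(S) - \mu(S)]\nu(T) + \mu_l(S)[\nu_l(T) - \nu(T)] \leq 2\e\, w(T),
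\]
and combining this with (\ref{eq:joint}) gives (\ref{eq:grid}).
\halmos

\subsection{Passing from the Grid to the Bins}

{\bf Proof of Theorem \ref{thm:main}:}
We bound the upper and lower limits of the estimates separately.

{\bf Proof of the upper bounds:}
Fix $M$, and suppose that $l$ is large enough for Lemma \ref{lem:grid} to apply.
The lemma covers all grid sets at once, so we may use it on sets that depend
on the samples.

Let $A$ be the union of the grid intervals that meet more than one $X$-bin,
and define $B$ likewise for the $Y$-bins. Each of the $k-1$ boundaries between
bins splits at most one grid interval. Thus $\mu(A), \nu(B) \leq k/N = \e$,
and (\ref{eq:marg}) gives $\mu_l(A), \nu_l(B) \leq 2\e$.

Given a union of cells $E$, trim it to $E' := E \cap (A^c \times B^c)$. This is
a union of grid squares, because each grid square in $A^c \times B^c$ lies in a
single cell. Since $\theta_l$ is nonnegative,
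\begin{equation}\label{eq:trim}
D_l(E) \leq D_l(E') + (\mu_l \times \nu_l)(E \setminus E') .
\end{equation}
The last term is at most $\mu_l(A) + \nu_l(B) \leq 4\e$.

For $\alpha$, take $E = S \times T$. Then
$E' = (S \setminus A) \times (T \setminus B)$ is a product of grid sets, so
$D_l(E') \leq \alpha + 3\e$ by (\ref{eq:grid}). Hence
$\alh_l \leq \alpha + 7\e$.

For $\beta$, write $E' = \bigcup_j S_j \times H_j$, where $H_1,\ldots,H_N$ are
the grid intervals and the $S_j$ are grid sets. Summing (\ref{eq:grid}) over
$j$, with $w = \nu$, gives $D_l(E') \leq D(E') + 3\e$. Hence
$\betah_l \leq \beta + 7\e$.

For $\phi$, again take $E = S \times T$. By (\ref{eq:grid}) and
(\ref{eq:marg}), with $w = \nu$,
\[
D_l(E') \leq (\phi + 3\e)\, \nu(T \setminus B)
\leq \frac{\phi + 3\e}{1-\e}\, \nu_l(T) .
\]
A $Y$-bin $J$ meets at most two of the grid intervals in $B$, one at each end.
Each of these has $\nu_l$-mass at most $2/N$ by (\ref{eq:marg}). So
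$\nu_l(J \cap B) \leq 4\e/k \leq 8\e\, \nu_l(J)$ by (\ref{eq:mass}). Summing over
the bins in $T$ shows that the last term of (\ref{eq:trim}) is at most
\[
\mu_l(A)\, \nu_l(T) + \nu_l(T \cap B) \leq 10 \e\, \nu_l(T) .
\]
Hence $\phih_l \leq (\phi + 3\e)/(1-\e) + 10\e$.

Letting $M \to \infty$ through the integers shows that, almost surely, the
upper limit of each estimate is at most the true value.

{\bf Proof of the lower bounds:}
Call a set {\bf elementary} if it is a finite union of intervals $(a,b]$ with
rational endpoints, or a finite union of products of two such intervals.
In each dimension these sets form a countable algebra that generates the Borel
sets. So they approximate every Borel set with respect to any finite measure.
Approximating $S$ with respect to $\mu$, $T$ with respect to $\nu$, and $E$ with
respect to $\theta + \mu \times \nu$, we see that the suprema in (\ref{eq:def})
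may be restricted to elementary sets.

By the strong law of large numbers, almost surely $D_l(E) \to D(E)$ and
$\nu_l(T) \to \nu(T)$ for all elementary $E$ and $T$. Fix an elementary $E$ made
of $r$ rectangles, and let $E_l$ be the union of the cells that meet it. Then
$E_l \setminus E$ is covered by at most $2r$ rows and $2r$ columns of cells.
By (\ref{eq:mass}), each row or column has mass at most $2/k$ under both
$\theta_l$ and $\mu_l \times \nu_l$. Since $k \to \infty$, it follows that
$D_l(E_l) \to D(E)$.

If $E = S \times T$, then $E_l = S_l \times T_l$, where $S_l$ and $T_l$ are the
unions of the bins meeting $S$ and $T$. In the same way
$\nu_l(T_l) \to \nu(T)$. The sets $E_l,S_l,T_l$ are admissible in the
definition of the estimates, so
\[
\liminf_l \alh_l \geq D(S \times T), \quad
\liminf_l \betah_l \geq D(E), \quad
\liminf_l \phih_l \geq \frac{D(S \times T)}{\nu(T)},
\]
the last whenever $\nu(T) > 0$. Taking suprema over elementary sets completes
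the proof.
\halmos

\subsection{Marginals with Atoms}\label{ssec:ties}

Continuity of the marginals serves only to make the estimates well defined.

\begin{corollary}
Theorem \ref{thm:main} holds for every distribution on $\R^2$ if tied samples
are ordered at random, independently on the two axes, before they are binned.
\end{corollary}

{\bf Proof:}
Let $\xi,\eta$ be uniform on $(0,1)$, with $\xi$, $\eta$ and $(X,Y)$
independent. Each sample receives its own copy of $(\xi,\eta)$, which is used to
order the ties. Put
\[
U := F(X-) + \xi\, [F(X) - F(X-)], \qquad V := G(Y-) + \eta\, [G(Y) - G(Y-)] .
\]
Then $U,V$ are uniform, and $X = F^{-1}(U)$, $Y = G^{-1}(V)$ almost surely,
where $F^{-1},G^{-1}$ are the quantile functions \cite{Rus}. The procedure is
thus percentile binning of $(U,V)$, and it suffices to show that $(U,V)$ and
$(X,Y)$ have the same coefficients.

Those of $(U,V)$ are at least as large, since $X$ is a function of $U$ and $Y$
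is a function of $V$. The converse is a standard data processing argument.
For fixed $\xi,\eta$, let $E_{\xi,\eta}$ be the set of points $(x,y)$ that the
above formulas map into $E$. By Fubini's theorem, the signed measure $D^*$
associated with $(U,V)$ satisfies
$D^*(E) = \Ex\, D(E_{\xi,\eta}) \leq \beta$. If $E = S \times T$, then
$E_{\xi,\eta}$ is a product $S_\xi \times T_\eta$. So $D^*(S \times T)$ is at
most $\alpha$, and also at most
$\phi\, \Ex\, \nu(T_\eta) = \phi \Pr\{ V \in T \}$.
\halmos

\section{Concluding Remarks}

We have determined when percentile binning with $k_l \to \infty$ is consistent
for all joint distributions. The condition is $k_l = o(l)$ for the
$\alpha$-mixing coefficient, and $k_l = o(\sqrt{l})$ for the $\beta$- and
$\phi$-mixing coefficients. Absolute continuity and boundedness of the density
play no role, and independent variables already show that the conditions are
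necessary.

The proof of Theorem \ref{thm:main} uses only that the bins are intervals
satisfying (\ref{eq:mass}), and the constants there are immaterial. It therefore
applies to any rule for choosing intervals, however it depends on the data,
that keeps their empirical masses within fixed multiples of $1/k_l$.
Independence of the samples enters only through the binomial tail bound and the
strong law. It would be of interest to know for which dependent sequences of
samples the same two thresholds remain valid.

\end{document}
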